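# Axioms That Force Hardness of Manipulation with Partial Information in Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A voter who knows the other votes only as partial orders may seek a vote that elects her candidate in some extension (Weak Manipulation), or in every extension in which some vote does (Opportunistic Manipulation). Dey, Misra and Narahari proved these problems hard for several voting rules, one rule at a time. We derive hardness from axioms. Throughout, rules are anonymous, there is one manipulator, and the number of candidates is part of the input.

1. Suppose that a rule never elects a candidate who is *covered* in the weighted majority graph, and that tied winners count as winners. Unless NP ⊆ P/poly, Weak Manipulation is not in P, and if the rule is neutral, neither is Opportunistic Manipulation. If the rule is neutral and depends only on pairwise margins, the problems are NP-hard and coNP-hard, respectively.
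2. Suppose that a rule elects only *defensible* candidates, as does every Condorcet-consistent rule with positive involvement. Then the problems are NP-hard and coNP-hard, respectively. Unless NP ⊆ BPP, they remain intractable when each vote is replaced by a uniformly random one with any fixed probability below one.

The two classes include Borda, Copeland, Kemeny, Nanson, Baldwin, maximin, Schulze and ranked pairs. We also show by example that the first result fails without neutrality for Opportunistic Manipulation, and fails for Weak Manipulation if only strictly covered candidates are excluded.

## 1 Introduction

Groups of agents often settle on a common decision by ranking the alternatives and applying a voting rule. By the theorem of Gibbard and Satterthwaite [Gib73, Sat75], every reasonable rule sometimes rewards a voter for reporting a false ranking. The strength of this theorem is its generality: it applies to rules that nobody has yet proposed.

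Bartholdi, Tovey and Trick [BTT89] suggested that computational cost might deter manipulation. They found, however, that a voter who knows all other votes can manipulate Borda, Copeland, maximin and many other rules by a greedy algorithm.

### 1.1 Motivation and Problem Formulation

Dey, Misra and Narahari [DMN16] argued that the barrier returns when the manipulator knows each other vote only as a partial order. Call an extension of these partial orders *viable* if some vote of the manipulator elects her candidate in it. Weak Manipulation asks whether a viable extension exists. Opportunistic Manipulation asks whether a single vote succeeds in all viable extensions. Strong Manipulation asks whether a single vote succeeds in all extensions.

Their evidence consists of reductions for particular rules. This leaves open whether hardness is a feature of those rules or a consequence of what we ask of a voting rule. We therefore look for hardness theorems with the form of the Gibbard–Satterthwaite theorem: every rule satisfying certain axioms is hard to manipulate.

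A reduction for such a theorem cannot compute scores. The axioms tell it only that certain candidates lose, and the rule may choose among the others by inspecting any detail of the votes.

### 1.2 Related Work

The closest work is [DMN16]. It shows that Weak Manipulation is NP-complete and Opportunistic Manipulation is coNP-hard for Borda, maximin, Bucklin, and ranges of the Copeland, k-approval and k-veto families. It also shows that a single manipulator has an easy task under plurality and veto, and it asks about complexity beyond the worst case. Conitzer, Walsh and Xia [CWX11] study the different notion of dominating manipulation.

Weak Manipulation is the special case of Possible Winner in which some vote is empty, so our lower bounds for it also apply to Possible Winner. Xia and Conitzer [XC11] proved Possible Winner hard for many individual rules, and Dey and Misra [DM17] determined how many undetermined pairs several of these results need. For pure scoring rules there is a full dichotomy [BD10, BR12]. When the input is a partial tournament rather than a set of partial votes, possible winners are easy to find for most of the solutions studied in [ABF+15]. Conitzer and Sandholm [CS03] obtain hardness for broad classes of rules, but only after adding a preliminary round to the rule.

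Our axioms are established ones. Weighted covering is due to Dutta and Laslier [DL99]. Defensibility comes from work of Moulin [Mou88] and Pérez [Pér95] on no-show paradoxes, and we use Holliday's formulation [Hol24]. We borrow McGarvey's construction [McG53], the use of pairs of parallel chains as partial votes (compare [XC11]), and a counting argument for constructing advice from Ko [Ko83] and Fortnow and Santhanam [FS11]. Our noise model is in the spirit of smoothed analysis in social choice [BHR20, XZ21].

### 1.3 Our Contribution

Call a rule *uncovered* if it never elects a covered candidate, *defensible* if it elects only defensible candidates, and *pairwise* if it depends only on the pairwise margins. Table 1 summarizes the results.

| Assumptions on the anonymous rule | Weak Manipulation | Opportunistic Manipulation |
|---|---|---|
| uncovered | not in P† [Theorem 1] | can be trivial [Proposition 3] |
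| uncovered, neutral | not in P† [Theorem 1] | not in P† [Theorem 3] |
| uncovered, neutral, pairwise | NP-hard [Theorem 1] | coNP-hard [Theorem 3] |
| defensible | NP-hard [Theorem 2] | coNP-hard [Theorem 4] |
| defensible, votes perturbed at random | intractable‡ [Theorem 5] | intractable‡ [Theorem 5] |

*Table 1: Results for one manipulator. † Unless NP ⊆ P/poly. ‡ Unless NP ⊆ BPP.*

- Apart from the third row, nothing is assumed about which features of the votes the rule uses. No row assumes monotonicity or efficient winner determination. For uncovered rules, the main idea is to embed a separate coloring instance for each group of candidates in one election. Whichever candidate the rule elects then certifies one of these instances.
- Both problems are hard for every pairwise rule satisfying May's axioms of anonymity, neutrality and positive responsiveness. They are also hard for every anonymous Condorcet-consistent rule with positive involvement [Proposition 1].
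- Theorem 5 gives a partial answer to the question of [DMN16] about hardness beyond the worst case. For defensible rules, hardness survives even if 99% of the votes are replaced by noise.

The results for uncovered rules count tied winners as winners, which is necessary [Observation 1]. They also hold when ties are broken along a fixed order. Their reductions use votes with unboundedly many undetermined pairs. The results for defensible rules hold for unique winners as well, and for pairwise rules they need at most four undetermined pairs per vote. No analogous theorem holds for Strong Manipulation unless P = NP, since that problem is in P for Borda and maximin with one manipulator [DMN16].

**Organization of the paper.** Section 2 gives the definitions, Section 3 the hardness results, and Section 4 the tractable examples. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Notations and Definitions

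A *vote* is a linear order on a finite candidate set $C$, and a *profile* is a multiset of votes. We write $+$ and $-$ for adding and removing votes. A *voting rule* $r$ maps each profile to a nonempty subset of $C$. Thus all rules are anonymous. Unless stated otherwise, $c$ *wins* in $P$ if $c\in r(P)$.

A *partial vote* is a partial order on $C$, and its incomparable pairs are *undetermined*. It is *empty* if all pairs are undetermined. An *extension* of a partial profile extends each partial vote to a vote.

The *margin* $D_P(x,y)$ is the number of votes in $P$ ranking $x$ above $y$ minus the number ranking $y$ above $x$. In particular, $D_P(x,x)=0$. The *worst defeat* of $u$ is $\delta_P(u)=\max_x D_P(x,u)\ge 0$. We omit $P$ when it is clear.

**Definition 1.** Candidate $u$ *covers* $c$ if $D(u,c)>0$ and $D(u,x)\ge D(c,x)$ for all $x\notin\{u,c\}$. A rule is *uncovered* if it never elects a covered candidate.

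**Definition 2.** Candidate $u$ *overrules* $c$ if $D(u,c)>\delta(u)$. A candidate is *defensible* if nobody overrules it. A rule is *defensible* if it elects only defensible candidates.

We also use the following standard properties of a rule $r$.

- **Neutral:** $r(\pi P)=\pi(r(P))$ for every permutation $\pi$ of $C$.
- **Pairwise:** $r(P)$ depends only on $D_P$.
- **Condorcet-consistent:** a candidate with a positive margin over every other candidate is the sole winner.
- **Positive involvement:** a winner still wins after a vote ranking it first is added.
- **Positively responsive:** a winner becomes the sole winner when it moves up in one vote.

For candidates $x,y$ and an order $L$ of the others, the *McGarvey pair* consists of the votes $x\succ y\succ L$ and $\mathrm{reverse}(L)\succ x\succ y$. It adds 2 to $D(x,y)$ and affects no other pair. Using such pairs, and one additional vote for odd parity, gives the following.

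**Lemma 1** ([McG53, Deb87]). *Every antisymmetric integer matrix whose off-diagonal entries have equal parity is the margin matrix of a profile. The profile can be computed in time polynomial in $|C|$ and the largest entry.*

Leaving $\{x,y\}$ undetermined in the second vote of a McGarvey pair gives a *switch* on $(x,y)$, which adds either 0 or 2 to $D(x,y)$. For even $s$, *slack of radius $s$* on $\{x,y\}$ consists of $s/2$ switches on $(x,y)$ and $s/2$ switches on $(y,x)$. It can add exactly the even numbers in $[-s,s]$ to $D(x,y)$.

### 2.2 Problem Definitions

Fix a rule $r$. An instance is a partial profile $\mathcal P$ together with a candidate $c$. An extension $Q$ of $\mathcal P$ is *viable* if $c$ wins in $Q+v$ for some vote $v$. We study the one-manipulator versions of two problems from [DMN16].

**Definition 3** (Weak Manipulation). Does $\mathcal P$ have a viable extension?

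**Definition 4** (Opportunistic Manipulation). Is there an *opportunistic* vote, that is, a vote $v$ such that $c$ wins in $Q+v$ for every viable extension $Q$?

### 2.3 Comparison with Common Voting Rules

**Proposition 1.**

1. *Borda, Copeland$^\alpha$ for $\alpha\in[0,1]$, Kemeny, Nanson and Baldwin are uncovered. So is every neutral, pairwise, positively responsive rule.*
2. *Maximin, Schulze and ranked pairs are defensible. So is every Condorcet-consistent rule with positive involvement.*

*Proof.* (1) Let $u$ cover $c$. Then $u$ has the larger Borda and Copeland$^\alpha$ scores. It also has the larger Borda score in every subelection containing both. Hence under Nanson and Baldwin, $u$ survives every round that $c$ survives, and the process cannot stop while both remain. For Kemeny, any ranking with $c$ first strictly improves when $c$ and $u$ are exchanged.

Now let $r$ be neutral, pairwise and positively responsive, and suppose that $c$ wins. We can increase any $D(c,x)$ by 2 as follows: add a vote with $x$ just above $c$ together with its reverse, then move $c$ above $x$ in the former. This makes $c$ the sole winner. Use such steps to reach a profile $P'$ in which $c$ wins and $D(c,x)=D(u,x)$ for all $x\notin\{u,c\}$. Then increase $D(c,u)$ to the negative of its current value, obtaining $P''$ with $r(P'')=\{c\}$. The margins of $P''$ are those of $P'$ with $u$ and $c$ exchanged. So $u\in r(P'')$, a contradiction.

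(2) Let $u$ overrule $c$. Then $u$ has the better maximin score. Every path from $c$ to $u$ ends with a margin smaller than $D(u,c)$, so $c$ loses under Schulze. Ranked pairs considers $(u,c)$ before any edge into $u$ and therefore locks it.

The last claim is due to Pérez; see [Hol24, Lemma 2]. In brief, if $\delta(u)=0$ and $D(u,c)=1$, then by parity $u$ is a Condorcet winner. Otherwise parity gives $D(u,c)>\delta(u)+1$, and adding $\delta(u)+1$ votes $c\succ u\succ\cdots$ makes $u$ a Condorcet winner. In either case $c$ cannot have won. ∎

Theorems 1 and 3 use the covering axiom only when the number of votes is odd. In that case covering implies the usual covering relation of the majority tournament. These theorems therefore also apply to all tournament solutions contained in the uncovered set, such as the Banks, Slater and bipartisan sets. Rules that are not pairwise are included too, for example plurality applied to the uncovered candidates.

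## 3 Hardness Results

All our reductions start from the NP-complete problem of deciding whether a graph $G$ on the vertex set $[N]$ is 3-colorable [GJ79].

### 3.1 Weak Manipulation

We begin with uncovered rules. We first construct a margin matrix, depending only on $N$, in which every candidate can be the target of a reduction.

Let $p=201$, let $d\ge1$ be least with $3^d\ge 2N^2$, and put
$$\Gamma=\mathbb Z_p\times\mathbb Z_p\times\mathbb Z_3^d .$$
For distinct $x,y\in\Gamma$, let $i$ be the first coordinate in which they differ and let $n_i\in\{p,3\}$ be its modulus. Define
$$M(x,y)=n_i-2k,\qquad\text{where } k\in\{1,\dots,n_i-1\},\quad k\equiv y_i-x_i \pmod{n_i}.$$
The matrix $M$ is antisymmetric and invariant under translations. Its off-diagonal entries are odd and lie in $[-(p-2),\,p-2]$.

**Lemma 2.** *For each $z\in\Gamma$ there is a vote $v_z$ over $\Gamma$, with $z$ first, for which the following holds. Write $A_z=M-D_{v_z}$. Given a graph $G$ on $[N]$, one can construct in polynomial time a partial profile $\mathcal P_z(G)$ over $\Gamma$, with an even number of votes and with $z$ in no undetermined pair, such that:*

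(a) *From a proper 3-coloring of $G$ one can compute in polynomial time an extension with margin matrix $A_z$.*

(b) *If $G$ is not 3-colorable, then for every extension $Q$ there is a candidate $t$ with $D_Q(t,z)=p-1$ and $D_Q(t,x)\ge D_Q(z,x)+2$ for all $x\notin\{t,z\}$.*

*Proof.* By translation, assume $z=0$. Define four disjoint sets:
$$U=\{x:x_1=-1,\ x_2=0\},\qquad X=\{x:x_1\notin\{0,-1\}\},$$
$$W=\{x:x_1=0,\ x_2=-1\},\qquad Y=\{x:x_1=0,\ x_2\notin\{0,-1\}\}.$$
Let $v_0$ be $0\succ\text{others}\succ U\succ W$, and write $A=A_0$.

For a matrix $B$, let $\Delta_B(t,x)=B(t,x)-B(0,x)$. The definition of $M$ gives the following values of $\Delta_M(t,x)$ for $x\notin\{0,t\}$.

| | $x\in X$ | $x\in Y$ | $x\in U$ | $x\in W$ | other $x$ |
|---|---|---|---|---|---|
| $t\in U$ | $-2$ | $\ge0$ | $\ge p-3$ | $2(p-2)$ | $\ge0$ |
| $t\in W$ | $0$ | $-2$ | $0$ | $\ge p-3$ | $\ge0$ |

In each entry marked $\ge0$, either $M(t,x)=p-2$, or $M(0,x)=-(p-2)$, or the two margins are equal.

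We have $\Delta_A(t,x)=\Delta_M(t,x)+2$ if $x$ is above $t$ in $v_0$, and $\Delta_A(t,x)=\Delta_M(t,x)$ otherwise. Hence every $t\in U\cup W$ satisfies $A(t,0)=p-1$, and for $x\notin\{0,t\}$,
$$\Delta_A(t,x)\ \begin{cases}=0&\text{on }(U\times X)\cup(W\times Y),\\ \ge4&\text{on }U\times W,\\ \ge2&\text{otherwise.}\end{cases}\tag{1}$$

*Construction.* Choose distinct candidates $u_j\in U$ for the vertices $j$. Choose distinct candidates $w_{e,i}\in W$ for the edges $e$ and colors $i\in[3]$. Let $W_{j,i}=\{w_{e,i}:j\in e\}$.

For each $j$ and $i$, the *gadget vote* $(j,i)$ consists of the two chains
$$u_j\succ Y\qquad\text{and}\qquad W_{j,i}\succ X,$$
followed by all remaining candidates. Each set is listed in a fixed order. Exactly the pairs with one member in each chain are undetermined.

The *reference extension* of this vote is $W_{j,i}\succ u_j\succ X\succ Y\succ\cdots$. Orient undetermined pairs as in the reference extension. They then lie in $W\times U$, $U\times X$, $W\times Y$ or $X\times Y$. Let $\mu(s,t)$ be the number of gadget votes in which the oriented pair $(s,t)$ is undetermined. Note that $\mu\le1$ on $W\times U$.

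Let $J$ be the antisymmetric matrix with $J(u_j,x)=1$ for $x\in X$ and $J(w_{e,i},y)=1$ for $y\in Y$, and zero on all other pairs. The profile $\mathcal P_0(G)$ consists of:

- each gadget vote, together with the reverse of its reference extension;
- $\mu(s,t)$ switches on each oriented pair $(s,t)$;
- complete votes with margin matrix $A+2J$, from Lemma 1.

Each part has an even number of votes. In an extension $Q$, let $E(s,t)$ count the switches on $(s,t)$ that add 2. Let $F(s,t)$ count the gadget votes that reverse $(s,t)$ relative to their reference extension. On the oriented pairs,
$$D_Q(s,t)=A(s,t)+2J(s,t)+2E(s,t)-2F(s,t).\tag{2}$$
On all other pairs, including those containing $0$, we have $D_Q=A$.

*Proof of (a).* Let $\chi$ be a proper coloring. Extend gadget vote $(j,i)$ as
$$W_{j,i}\succ X\succ u_j\succ Y\quad\text{if } i=\chi(j),\qquad u_j\succ Y\succ W_{j,i}\succ X\quad\text{otherwise.}$$
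Each $u_j$ falls below $X$ in one gadget vote. Each $w_{e,i}$ falls below $Y$ in at least one, because some endpoint of $e$ does not have color $i$. Thus $0\le F-J\le\mu$ on the oriented pairs. Setting $E=F-J$ gives $D_Q=A$.

*Proof of (b).* Suppose that in some extension $Q$, no $u_j$ and no $w_{e,i}$ has the stated property. We construct a proper coloring.

By (1), (2) and $\mu\le1$ on $W\times U$, the inequality for $u_j$ can fail only at some $x\in X$ with $F(u_j,x)>0$. So there is a color $\chi(j)$ such that a member of $X$ precedes $u_j$ in gadget vote $(j,\chi(j))$. In that vote, every member of $W_{j,\chi(j)}$ precedes $u_j$ and all of $Y$.

Suppose both endpoints of an edge $e$ have color $i$. Then $w_{e,i}$ keeps its reference comparisons in both gadget votes whose chains contain it. By (1) and (2), it has the stated property, a contradiction. Hence $\chi$ is proper. ∎

We now combine these profiles, one for each $z$, into a single election. We also replace each element of $\Gamma$ by five candidates, which will be needed in Section 3.2.

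**Teams.** Let $C=\Gamma\times\mathbb Z_5$, and call $\{x\}\times\mathbb Z_5$ *team $x$*. Extend $M$ to a matrix $\widehat M$ on $C$ as follows. A member of team $x$ has margin $M(x,y)$ over a member of a different team $y$. Within a team, member $i$ beats members $i+1$ and $i+2$ with margin 1.

The *roster order* of each team is
$$0,\ 1,\ 3,\ 4,\ 2 .$$
The four *mates* of a candidate $c$ are the other members of its team. They form two *sides*: those before $c$ in the roster and those after it. Member 0 is beaten by 3 and 4, member 1 by 0 and 4, member 3 by 1 and 2, member 4 by 3 and 2, and member 2 by 0 and 1. Therefore
$$\text{every nonempty side of } c \text{ contains a mate } b \text{ with } \widehat M(b,c)=1.\tag{3}$$

A vote is *tidy* for a team if the team appears consecutively, in roster order or its reverse. To *expand* a partial vote over $\Gamma$, replace each element by its team in roster order.

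For a partial profile $\mathcal P$ over $\Gamma$ with $2k$ votes, define $\widehat{\mathcal P}$ to consist of the expansions of these votes and $k$ further pairs of votes. Each further pair consists of a fixed vote over $\Gamma$ and its reverse, both expanded in reverse roster order. The further pairs cancel the margins within teams and leave those between teams unchanged.

**The combined election.** We use two kinds of complete votes that depend only on $N$.

First, take a profile over $\Gamma$ with margin matrix $M-\sum_z A_z$. These margins are odd, so the number of votes is odd. Expand the votes alternately in roster order and in its reverse, and call the result $R$. Its margins within teams are $\pm1$.

Second, for each team $z$, form a profile $S_z$ of *special votes*.

- For each of the ten pairs $(c,b)$ in team $z$ with $\widehat M(b,c)=1$, let $v_{c,b}$ be the expansion of $v_z$ with $c$ moved to the top and $b$ moved to the bottom. Include $v_{c,b}$ and its reverse.
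- For each pair in team $z$ on which $D_R$ differs from $\widehat M$, include a McGarvey pair that corrects the difference. Choose it to be tidy for all other teams.

Thus $S_z$ has at most 40 votes, all tidy for every team other than $z$.

Fix one proper coloring of each 3-colorable graph $G$ on $[N]$, and let $Q_z(G)$ be the extension from Lemma 2(a). For a tuple $\mathbf G=(G_z)_{z\in\Gamma}$ of 3-colorable graphs, put
$$H(\mathbf G)=R+\sum_{z\in\Gamma}S_z+\sum_{z\in\Gamma}\widehat{Q_z(G_z)} .$$
Its margin matrix is $\widehat M$ for every $\mathbf G$.

**The instances.** A *hint* $h$ consists of a candidate $c$, say in team $z$, and 3-colorable graphs $G_y$ with their fixed colorings for all $y\ne z$. Given a hint and an arbitrary graph $G$ on $[N]$, start from
$$R+\sum_{y\in\Gamma}S_y+\sum_{y\ne z}\widehat{Q_y(G_y)}+\widehat{\mathcal P_z(G)}$$
and make three changes.

1. Delete one of the two votes of the form $v_{c,b}$.
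2. In the remaining votes of $S_z$, erase every comparison involving a mate of $c$.
3. In all other votes, erase the comparisons between mates on the same side of $c$.

Step 3 leaves partial orders, because in these votes each side is a consecutive block that is comparable with every other candidate. Let $I_h(G)$ be the resulting instance, with preferred candidate $c$. It is computable from $h$ and $G$ in polynomial time.

The two votes of the form $v_{c,b}$ agree once the mates of $c$ are ignored. Consequently, if $h$ consists of $c$ and the graphs of $\mathbf G$ other than $G_z$, then
$$\pi\big(H(\mathbf G)-v_{c,b}\big)\ \text{ is an extension of } I_h(G_z)\tag{4}$$
for both mates $b$ that beat $c$, and for every permutation $\pi$ that only permutes mates within their sides.

**Lemma 3.** *If $G$ is not 3-colorable, then $c$ is covered in every extension of $I_h(G)$, whatever vote the manipulator adds.*

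*Proof.* Let $D$ be the margin matrix of an extension, before the manipulator votes. Consider the votes that extend the expansions of $\mathcal P_z(G)$. Restrict them to $c$ and to member 0 of every other team. This gives an extension $Q$ of $\mathcal P_z(G)$. Take $t$ from Lemma 2(b), and let $u=(t,0)$.

Consider two candidates in different teams, neither a mate of $c$. All votes other than those just considered contribute
$$\Big(M-\sum_y A_y\Big)+\sum_{y\ne z}A_y-D_{v_z}=0$$
to their margin. In particular, $D(u,c)=p-1$. We show that $D(u,\beta)\ge D(c,\beta)+2$ for every $\beta\notin\{u,c\}$.

- Let $\beta$ be in a team $y\notin\{t,z\}$. In each expanded vote, $\beta$ equals or follows $(y,0)$, while the comparison of $c$ with team $y$ is fixed. Hence $D(u,\beta)\ge D_Q(t,y)\ge D_Q(z,y)+2=D(c,\beta)+2$.
- Let $\beta$ be in team $t$. Then $D(u,\beta)\ge-2$ and $D(c,\beta)=-(p-1)$.
- Let $\beta$ be a mate of $c$. Before the three changes, the margins of $(u,\beta)$ and $(c,\beta)$ were fixed at $p-2$ and $\pm1$. The changes affect these pairs only in the at most 40 votes of $S_z$. Hence $D(u,\beta)-D(c,\beta)\ge(p-2-80)-(1+80)=38$.

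One more vote lowers $D(u,c)$ by at most 1 and each of these differences by at most 2. So $u$ covers $c$. ∎

We cannot predict who wins in $H(\mathbf G)$, since the winner may depend on all the graphs and colorings. The next lemma removes the need to do so.

**Lemma 4.** *Let $r$ be a rule, and let $\Pi$ be a property of instances such that:*

(A) *$I_h(G)$ does not have $\Pi$ when $G$ is not 3-colorable.*

(B) *If a candidate $c$ in team $z$ wins in $H(\mathbf G)$, then $I_h(G_z)$ has $\Pi$ for the hint $h=(c,(G_y)_{y\ne z})$.*

*Then $\Pi$ is not decidable in polynomial time unless NP ⊆ P/poly. If $r$ is neutral and pairwise, or arises from such a rule by breaking ties along a fixed order, then $\Pi$ is NP-hard under many-one reductions.*

*Proof.* Say that $h$ *certifies* $G$ if $I_h(G)$ has $\Pi$. By (A), only 3-colorable graphs are certified.

Let $\mathcal G$ be any nonempty set of 3-colorable graphs on $[N]$. For each $\mathbf G\in\mathcal G^\Gamma$, choose a winner of $H(\mathbf G)$. By (B), this gives a pair $(h,G_z)$ in which $h$ certifies $G_z$. Distinct tuples give distinct pairs. There are $|\mathcal G|^{|\Gamma|}$ tuples, but only $|C|\,|\mathcal G|^{|\Gamma|-1}$ hints with graphs from $\mathcal G$. So some hint certifies at least $|\mathcal G|/|C|$ members of $\mathcal G$.

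Start with all 3-colorable graphs on $[N]$. Choose such a hint, remove the graphs it certifies, and repeat. After $|C|N^2$ rounds no graph remains, since
$$2^{N^2}(1-1/|C|)^{|C|N^2}<1 .$$
The chosen hints form an advice string of polynomial length. A graph is 3-colorable exactly when one of them certifies it. A polynomial-time algorithm for $\Pi$ would therefore give NP ⊆ P/poly.

For the second claim, note that translations of $\Gamma\times\mathbb Z_5$ preserve $\widehat M$ and act transitively on $C$. A neutral pairwise rule therefore elects every candidate in $H(\mathbf G)$. Let $c$ be the first candidate in the tie-breaking order, or any candidate if ties are not broken. Let $h$ consist of $c$ and edgeless graphs with constant colorings. By (A) and (B), the map $G\mapsto I_h(G)$ is a many-one reduction. ∎

**Theorem 1.** *For every uncovered rule, Weak Manipulation is not in P unless NP ⊆ P/poly. For every uncovered, neutral, pairwise rule, it is NP-hard, also when ties are broken along a fixed order.*

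*Proof.* Apply Lemma 4 to the property of having a viable extension. Condition (A) follows from Lemma 3. For (B), the profile $H(\mathbf G)-v_{c,b}$ is an extension by (4), and the vote $v_{c,b}$ elects $c$ in it. ∎

We turn to defensible rules. This axiom can single out a winner, so no hints are needed. We give a construction that tolerates noise.

Let $\kappa=70$ and $K=4\kappa$. Given $G$, the candidates are $c,a,b$, a candidate $u_j$ for each vertex $j$, and *guards* $g_0$ and $g_{j,i}$ for $j\in[N]$ and $i\in[3]$.

For each edge $\{j,k\}$ and color $i$, take $\kappa$ copies of the partial vote with the two parallel chains
$$u_j\succ g_{k,i}\qquad\text{and}\qquad u_k\succ g_{j,i},$$
followed by all other candidates in a fixed order. These *edge votes* have four undetermined pairs each. An extension can have $g_{j,i}\succ u_j$ or $g_{k,i}\succ u_k$, but not both, since that would create a cycle. Let $n_{j,i}$ count the edge votes in which $\{u_j,g_{j,i}\}$ is undetermined and is extended as $u_j\succ g_{j,i}$.

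Using Lemma 1, add complete votes so that the *base margins* $B$, contributed by these votes and the edge votes together, are as follows.

- $B(u_j,c)=B(a,c)=B(b,c)=K$, and $B(c,g)=K$ for every guard $g$.
- $B(g_{j,i},u_j)=K-2n_{j,i}$.
- $|B(u_j,u_k)|\le3\kappa$ and $|B(g_{j,i},g_{k,i})|\le\kappa$.
- All other margins are zero.

To obtain these values, cancel the contributions of all determined comparisons in the edge votes, add the indicated terms $K$, and subtract $\kappa\deg(j)$ on each pair $(g_{j,i},u_j)$. All these corrections are even.

Next add slack of radius 22 on every pair, and further slack of radius $K$ on the three pairs within $\{g_0,a,b\}$. We finish in one of two ways.

- To obtain $\mathcal T_1(G)$, add seven empty votes.
- To obtain $\mathcal T_2(G)$, add one arbitrary complete vote and further slack of radius 8 on every pair.

Every vote in $\mathcal T_2(G)$ has at most four undetermined pairs. Every margin matrix of an extension of $\mathcal T_1(G)$ is also that of an extension of $\mathcal T_2(G)$.

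For an integer $\lambda\ge1$, call a partial profile $\mathcal Z$ *$\lambda$-small* if all its extensions have margins in $[-\lambda,\lambda]$. We write $\lambda\mathcal T$ for $\lambda$ copies of $\mathcal T$.

**Lemma 5.** *Let $\mathcal Z$ be $\lambda$-small.*

(a) *If $G$ is not 3-colorable, then $c$ is overruled in every extension of $\lambda\mathcal T_1(G)+\mathcal Z$ or $\lambda\mathcal T_2(G)+\mathcal Z$, whatever vote is added.*

(b) *If $G$ is 3-colorable, then for every vote $v$ there is an extension $Q$ of $\lambda\mathcal T_1(G)+\mathcal Z$, in which seven of the empty votes are extended as $v$, such that $c$ is the only defensible candidate in $Q+v$. Moreover, in $Q+v$,*
$$D(b,c)\ge\lambda K-1,\qquad D(a,b)\le\lambda K+13,\qquad D(x,b)\le1\ \text{ for all } x\ne a.\tag{5}$$
*The same statement holds with $a$ and $b$ exchanged.*

*Proof.* Count base margins and the numbers $n_{j,i}$ over all $\lambda$ copies.

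(a) For each edge $\{j,k\}$ and color $i$, we have $n_{j,i}+n_{k,i}\ge\lambda\kappa$. If every vertex $j$ had a color $i$ with $n_{j,i}<\lambda\kappa/2$, these colors would form a proper coloring. So some $j$ has $n_{j,i}\ge\lambda\kappa/2$ for all three colors. Then no candidate has a base margin over $u_j$ exceeding $3\kappa\lambda=210\lambda$.

The remaining votes, including the manipulator's, change each margin involving $u_j$ by at most $(22+9+1)\lambda+1\le33\lambda$. Hence
$$\delta(u_j)\le243\lambda<247\lambda\le D(u_j,c).$$

(b) Let $\chi$ be a proper coloring. Extend the edge votes so that $n_{j,\chi(j)}=0$ for all $j$. Extend all empty votes of $\lambda\mathcal T_1(G)$ as $v$, extend $\mathcal Z$ arbitrarily, and add the vote $v$.

Define an antisymmetric target matrix $T$ that agrees with the base margins except that
$$T(c,g)=\lambda K+4\ \text{ for all guards } g,$$
$$T(g_{j,\chi(j)},u_j)=T(g_0,a)=\lambda K+8,\qquad T(a,b)=\lambda K+12.$$
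The empty votes, $\mathcal Z$ and the added vote contribute at most $9\lambda$ in absolute value to each margin. Since $22\lambda\ge9\lambda+13$, the slack can bring every margin within 1 of its target. For $(g_0,a)$ and $(a,b)$ we also use the further slack of total radius $\lambda K$. This gives (5).

Now $\delta(c)\le\lambda K+1$, so $c$ overrules every guard. The guards $g_0$ and $g_{j,\chi(j)}$ have worst defeat at most $\lambda K+5$, so they overrule $a$ and $u_j$, respectively. Finally, $\delta(a)\le\lambda K+9$, so $a$ overrules $b$. A defensible candidate always exists, for instance a maximin winner, so $c$ is the only one. The base margins and the slack treat $a$ and $b$ alike, which gives the last claim. ∎

**Theorem 2.** *For every defensible rule, Weak Manipulation is NP-hard, even if every vote has at most four undetermined pairs. This also holds when $c$ must be the unique winner.*

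*Proof.* Map $G$ to $(\mathcal T_2(G),c)$, and apply Lemma 5 with $\lambda=1$ and no votes in $\mathcal Z$. Part (b) transfers to $\mathcal T_2(G)$ because defensibility depends only on the margins. ∎

### 3.2 Opportunistic Manipulation

We follow the plan of [DMN16]. If $G$ is not 3-colorable, no extension is viable, so every vote is opportunistic. If $G$ is 3-colorable, we show that every vote fails in some viable extension. The difficulty is to find that extension without knowing the rule.

**Theorem 3.** *For every uncovered, neutral rule, Opportunistic Manipulation is not in P unless NP ⊆ P/poly. If the rule is also pairwise, the problem is coNP-hard. Both statements also hold when ties are broken along a fixed order.*

*Proof.* Apply Lemma 4 to the property of having no opportunistic vote. Condition (A) follows from Lemma 3.

For (B), suppose that $c$ in team $z$ wins in $H=H(\mathbf G)$, and let $v$ be any vote. Let $b^*$ be the mate of $c$ that $v$ ranks highest. By (3), some mate $b$ on the same side as $b^*$ has $\widehat M(b,c)=1$. Let $\pi$ exchange $b$ and $b^*$, or be the identity if they coincide. By (4),
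$$Q=\pi(H-v_{c,b})$$
is an extension of $I_h(G_z)$. It is viable, because $Q+\pi v_{c,b}=\pi H$, and $c=\pi(c)$ wins in $\pi H$ by neutrality.

We show that $v$ fails in $Q$. We have $Q+v=\pi H'$, where $H'=H-v_{c,b}+\pi v$. It suffices to prove that $b$ covers $c$ in $H'$.

The vote $v_{c,b}$ ranks $c$ first and $b$ last. Removing it increases $D(b,c)$ by 1, so $D_{H'}(b,c)\ge1+1-1>0$. Removing it also increases $D(b,x)-D(c,x)$ by 2 for every $x\notin\{b,c\}$. There are two cases.

- If $x$ is outside team $z$, this difference is 0 in $H$. Adding $\pi v$ decreases it by at most 2.
- If $x$ is a mate of $c$, this difference is at least $-2$ in $H$. Adding $\pi v$ does not decrease it, because $\pi v$ ranks $b$ above $x$.

In both cases the difference is nonnegative in $H'$. So $b$ covers $c$ in $H'$, and $v$ is not opportunistic.

If ties are broken along a fixed order, name the candidates so that this order lists each team consecutively in roster order. Then $\pi$ preserves the set of candidates that have priority over $c$. So $c$ wins in $\pi H$ whenever it wins in $H$, and the proof is unchanged. ∎

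For defensible rules, neutrality is unnecessary. Anonymity lets us apply an opportunistic vote repeatedly until its effect is large enough for the axiom to detect.

**Theorem 4.** *For every defensible rule, Opportunistic Manipulation is coNP-hard, even if all but seven votes have at most four undetermined pairs. If the rule is pairwise, no exceptional votes are needed. Both statements also hold when $c$ must be the unique winner.*

*Proof.* We prove a stronger claim for later use. For every $\lambda$-small $\mathcal Z$, the instance $(\lambda\mathcal T_1(G)+\mathcal Z,\,c)$ has an opportunistic vote if and only if $G$ is not 3-colorable. One direction follows from Lemma 5(a).

Let $G$ be 3-colorable, and suppose that $v^*$ is opportunistic. By the last sentence of Lemma 5(b), we may assume that $v^*$ ranks $b$ above $a$. Obtain $v$ from $v^*$ by moving $b$ down to just below $a$. Take the extension $Q$ that Lemma 5(b) provides for $v$.

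The profile $P_0=Q+v$ has eight designated copies of $v$: seven extensions of empty votes and the manipulator's vote. Let $P_k$ be the result of replacing $k$ of these copies by $v^*$.

Candidate $c$ is the sole winner in $P_0$. Suppose that $c$ wins in $P_k$ for some $k<8$. Then $P_k-v$ is an extension, since the seven remaining designated votes can be assigned to the empty votes. It is viable through $v$. As $v^*$ is opportunistic, $c$ wins in $P_k-v+v^*=P_{k+1}$. By induction, $c$ wins in $P_8$.

Each replacement decreases $D(a,b)$ by 2 and increases no margin $D(x,b)$. By (5), the profile $P_8$ satisfies
$$\delta(b)\le\lambda K-3<\lambda K-1\le D(b,c).$$
So $b$ overrules $c$ in $P_8$, a contradiction.

Finally, let the rule be pairwise. Then viability and the success of a vote depend only on the margins of the extension. Every margin matrix available from $\mathcal T_1(G)$ is available from $\mathcal T_2(G)$. Hence $(\mathcal T_2(G),c)$ has no opportunistic vote when $G$ is 3-colorable. Lemma 5(a) again gives the other direction. ∎

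### 3.3 Manipulation under Random Noise

Fix a rational $q\in[0,1)$. The *$q$-perturbation* of an instance replaces each partial vote, independently with probability $q$, by a uniformly random complete vote. Say that an algorithm *solves a problem under $q$-noise* if, for every instance, it correctly decides the perturbed instance with probability at least $2/3$. The probability is over the perturbation and the algorithm's coins.

**Theorem 5.** *Let $r$ be defensible and let $q\in[0,1)$ be rational. Unless NP ⊆ BPP, no randomized polynomial-time algorithm solves Weak Manipulation or Opportunistic Manipulation for $r$ under $q$-noise. This also holds when $c$ must be the unique winner.*

*Proof.* Let $\mathcal T_1(G)$ have $n$ votes and $m$ candidates. Let $s=\gamma(n+m)$, where $\gamma$ is a sufficiently large integer depending only on $q$. Put
$$\lambda=\lfloor(1-q)s^3\rfloor-s^2 .$$
Perturb the instance $(s^3\mathcal T_1(G),c)$.

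Consider one vote of $\mathcal T_1(G)$. By Hoeffding's inequality, the number of its copies that survive lies outside $[\lambda,\lambda+2s^2+1]$ with probability at most $2e^{-2s}$.

The contribution of the random votes to a given margin is a sum of $ns^3$ independent variables in $[-1,1]$ with mean zero. Its absolute value exceeds $ns^2$ with probability at most $2e^{-s/2}$.

By a union bound, with probability at least $0.99$ none of these events occurs. The perturbed profile then has the form $\lambda\mathcal T_1(G)+\mathcal Z$, where every margin of every extension of $\mathcal Z$ has absolute value at most
$$n(2s^2+1)+ns^2\le4ns^2\le\lambda .$$
So $\mathcal Z$ is $\lambda$-small. By Lemma 5 and the claim in the proof of Theorem 4, the answer to either problem on this instance determines whether $G$ is 3-colorable.

An algorithm under $q$-noise would therefore decide 3-colorability with probability at least $2/3-0.01$. Repetition gives NP ⊆ BPP. ∎

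## 4 Polynomial Time Algorithms

We now give three tractable examples that mark the limits of the hardness theorems.

### 4.1 Weak Manipulation

Say that $u$ *strictly covers* $c$ if all inequalities in Definition 1 are strict. Excluding only strictly covered candidates is not enough for Theorem 1.

**Proposition 2.** *There is a neutral, pairwise rule that never elects a strictly covered candidate and for which Weak Manipulation is in P.*

*Proof.* Elect $c$ if there is a candidate $x$ such that $D(c,x)\ge D(u,x)$ for all $u$. If $u$ strictly covers $c$, then $D(u,x)>D(c,x)$ for every $x$, including $x=u$ and $x=c$. So $c$ is not elected.

Treat the manipulator as an empty vote, and try each $x$. We claim that every partial vote has an extension $v$ that maximizes $D_v(c,x)-D_v(u,x)$ for all $u$ simultaneously.

If $x=c$, or if the partial vote has $x\succ c$, place $x$ as high as possible. Then $D_v(c,x)$ is fixed and every $D_v(u,x)$ is minimized.

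Otherwise, add $c\succ x$, take the transitive closure, and place $x$ as high as possible. The difference takes its maximum value 1 for $u=x$. For $u\notin\{c,x\}$, it equals 2 unless the original partial vote has $u\succ x$ or $u\succ c$. In those cases it equals 0, which is optimal because $c\succ x\succ u$ is impossible.

It therefore suffices to test one extension for each $x$. ∎

### 4.2 Opportunistic Manipulation

Neutrality cannot be omitted from Theorem 3, and Condorcet consistency cannot replace defensibility in Theorem 4.

**Proposition 3.** *There is an uncovered, pairwise, Condorcet-consistent rule that always has a unique winner and for which every instance has an opportunistic vote.*

*Proof.* Number the candidates $1,\dots,m$. Give candidate $x$ the vector $\sigma_x$ defined by $\sigma_x(y)=\operatorname{sgn}D(x,y)$ for $y\ne x$ and $\sigma_x(x)=1/2$. Elect the candidate with the lexicographically largest vector. The vectors of $u$ and $c$ differ at coordinate $\min(u,c)$, so their comparison is decided there or earlier.

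Suppose that $u$ covers $c$, or that $u\neq c$ is a Condorcet winner. Then $\sigma_u\ge\sigma_c$ on the coordinates before $\min(u,c)$, and the inequality is strict at that coordinate. So the rule is uncovered and Condorcet-consistent.

Let $v^*$ rank $c$ first and the other candidates in increasing order. Fix any profile of the other voters and any $u\ne c$. For every $y\le\min(u,c)$, the vote $v^*$ maximizes $\sigma_c(y)$ and minimizes $\sigma_u(y)$ among all votes. So if any vote elects $c$, then $v^*$ does. ∎

Finally, Theorems 1 and 3 need ties to be either counted as wins or broken.

**Observation 1.** *There is an uncovered, neutral, pairwise rule for which both problems are in P when $c$ must be the unique winner.*

*Proof.* Elect the Condorcet winner if there is one, and all candidates that are not covered otherwise. Covering is transitive and asymmetric. So if only one candidate is not covered, it covers all others and is a Condorcet winner. Hence $c$ is the unique winner exactly when it is a Condorcet winner. Every vote ranking $c$ first is then opportunistic, and Weak Manipulation is decided by placing $c$ as high as possible in every vote. ∎

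## 5 Conclusion

For anonymous rules, hardness of weak and opportunistic manipulation follows from defensibility. It also follows from covering together with neutrality, assuming NP ⊄ P/poly and counting tied winners as winners. For these classes, the barrier observed in [DMN16] is thus a consequence of the axioms.

Several questions remain. Can the assumption NP ⊄ P/poly be weakened to P ≠ NP for uncovered rules that are not pairwise? Do Theorems 1 and 3 hold with a bounded number of undetermined pairs per vote? Theorem 5 perturbs an instance chosen by an adversary, so it leaves open the case in which both the votes and the missing comparisons are random. Finally, as in [DMN16], our results on Opportunistic Manipulation concern the decision problem, and the Yes instances of our reductions have no viable extension. It would be valuable to identify axioms under which finding an opportunistic vote is hard even when one is promised to exist.

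## References

[ABF+15] H. Aziz, M. Brill, F. Fischer, P. Harrenstein, J. Lang, and H. G. Seedig. Possible and necessary winners of partial tournaments. *J. Artif. Intell. Res.*, 54:493–534, 2015.

[BD10] N. Betzler and B. Dorn. Towards a dichotomy for the Possible Winner problem in elections based on scoring rules. *J. Comput. Syst. Sci.*, 76(8), 2010.

[BHR20] D. Baumeister, T. Hogrebe, and J. Rothe. Towards reality: Smoothed analysis in computational social choice. In *AAMAS*, 2020.

[BR12] D. Baumeister and J. Rothe. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Inf. Process. Lett.*, 112(5), 2012.

[BTT89] J. Bartholdi III, C. Tovey, and M. Trick. The computational difficulty of manipulating an election. *Soc. Choice Welf.*, 6(3):227–241, 1989.

[CS03] V. Conitzer and T. Sandholm. Universal voting protocol tweaks to make manipulation hard. In *IJCAI*, 2003.

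[CWX11] V. Conitzer, T. Walsh, and L. Xia. Dominating manipulations in voting with partial information. In *AAAI*, 2011.

[Deb87] B. Debord. Caractérisation des matrices des préférences nettes et méthodes d'agrégation associées. *Math. Sci. Hum.*, 97:5–17, 1987.

[DL99] B. Dutta and J.-F. Laslier. Comparison functions and choice correspondences. *Soc. Choice Welf.*, 16:513–532, 1999.

[DM17] P. Dey and N. Misra. On the exact amount of missing information that makes finding possible winners hard. In *MFCS*, 2017. arXiv:1610.08407.

[DMN16] P. Dey, N. Misra, and Y. Narahari. Complexity of manipulation with partial information in voting. arXiv:1604.04359, 2016.

[FS11] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.*, 77(1), 2011.

[Gib73] A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 41(4):587–601, 1973.

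[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Hol24] W. H. Holliday. An impossibility theorem concerning positive involvement in voting. *Economics Letters*, 236:111589, 2024.

[Ko83] K.-I. Ko. On self-reducibility and weak P-selectivity. *J. Comput. Syst. Sci.*, 26(2), 1983.

[McG53] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4):608–610, 1953.

[Mou88] H. Moulin. Condorcet's principle implies the no show paradox. *J. Econ. Theory*, 45(1):53–64, 1988.

[Pér95] J. Pérez. Incidence of no-show paradoxes in Condorcet choice functions. *Investigaciones Económicas*, 19(1):139–154, 1995.

[Sat75] M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *J. Econ. Theory*, 10(2):187–217, 1975.

[XC11] L. Xia and V. Conitzer. Determining possible and necessary winners given partial orders. *J. Artif. Intell. Res.*, 41:25–67, 2011.

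[XZ21] L. Xia and W. Zheng. The smoothed complexity of computing Kemeny and Slater rankings. In *AAAI*, 2021.
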